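# Approximate Minimum Selection with Prefix-Bounded Comparison Errors: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of returning one of the $k$ smallest of $n$ elements when an adversary can falsify comparisons, provided that at every moment at most a fraction $p$ of the answers given so far are wrong. Here $p\in(0,\frac12)$ is a known constant. For $k=1$, exponentially many comparisons are known to be necessary. We ask how large $k$ must be to avoid this, and we find a sharp threshold at $k=pn$.

Let $k=\lceil\alpha n\rceil$ for a constant $\alpha\in(0,1)$. For algorithms that never err, the optimal expected number of comparisons is $\Theta(n)$ if $\alpha>p$ and $2^{\Theta(n)}$ if $\alpha<p$. We also determine how the exponent vanishes near the threshold. If $k=(p-\varepsilon)n$ and $\varepsilon\ge n^{-c}$ for some constant $c<1$, then $2^{\Theta(\varepsilon n/\log(1/\varepsilon))}$ comparisons are necessary for such algorithms and sufficient for deterministic ones. The logarithmic saving comes from the counterexample to Beck's three-permutations conjecture. The threshold persists when a failure probability $q$ is allowed: $(1/q)^{o(1)}$ comparisons suffice if $\alpha>p$, whereas $(1/q)^{\Omega(1)}$ are needed if $\alpha<p$ and $q$ is small, but not exponentially small in $n$.

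## 1 Introduction

When comparisons can be wrong, asking for a good element may be much cheaper than asking for the best one. Leucci and Liu [13] made this precise for the problem $\text{FT-Min}(k)$ of returning one of the $k$ smallest among $n$ elements. If faults are random and independent, they solve it with probability $1-q$ using $O(\frac nk\log\frac1q)$ comparisons in expectation. The fault rate only affects the hidden constant.

Faults, however, may come in bursts, or hit precisely the comparisons that matter most. A classical model of this behavior bounds the *rate* of the faults and lets an adversary place them. As recalled in [13], Aigner [1] showed that the exact minimum then requires exponentially many comparisons, however small the rate is. This suggests a question that, to our knowledge, has not been considered: *how much accuracy must be given up to escape the exponential cost of adversarial faults?*

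We show that the relative accuracy $k/n$ has to reach the fault rate, and that any constant margin beyond it brings the expected cost down to linear.

### 1.1 The Comparison Model

The input is a set $S$ of $n\ge2$ elements with a hidden linear order, which is fixed before the execution. A comparison of two distinct elements reports one of them as the smaller. Errors are *prefix-bounded*: for every $j$, at most $pj$ of the first $j$ answers are wrong, where $p\in(0,\frac12)$ is a known constant. Subject to this rule, the answers are chosen by an adversary who knows the order, the algorithm, and the coins tossed so far.

An element is *small* if it is among the $k$ smallest of $S$. A randomized algorithm is *Las Vegas* if it only ever returns small elements. We measure algorithms by their number of comparisons. Hidden constants may depend on $p$ and on other parameters declared to be constant, but not on $n$, $k$, $\varepsilon$ or $q$.

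### 1.2 Our Contributions

Let $k=\lceil\alpha n\rceil$ for a constant $\alpha\in(0,1)$. For every $p<\frac12$ and $\alpha>p$, we give a Las Vegas algorithm with $O(n)$ expected comparisons (Theorem 4), which is optimal. For $\alpha<p$, every Las Vegas algorithm performs $2^{\Omega(n)}$ comparisons, even in executions in which no answer is wrong (Theorem 1).

Next, let $k=(p-\varepsilon)n$ with $\varepsilon>0$. One might expect the exponent to be proportional to the deficit $pn-k=\varepsilon n$. It is smaller. The deterministic and the Las Vegas complexity both lie between

$$2^{\Omega(\varepsilon n/\log(1/\varepsilon))}\qquad\text{and}\qquad 2^{O(\varepsilon n/\log(1/\varepsilon)+g(n))},$$

where $g(n)=O(\log^2n)$ for $p<\frac14$, and $g(n)=2^{O(\sqrt{\log n})}=n^{o(1)}$ for all $p<\frac12$ (Theorems 1 and 5). The exponents match up to a constant factor as soon as $pn-k\ge g(n)\log n$.

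Allowing a failure probability $q$ does not move the threshold. For $\alpha>p$, $(1/q)^{o(1)}$ comparisons suffice, and $\operatorname{polylog}(1/q)$ suffice if $p<\frac14$ (Theorem 3). For $\alpha<p$, the cost is at least polynomial in $1/q$ as long as $q\ge e^{-cn}$, for a suitable constant $c>0$ (Theorem 2).

We leave two gaps. For $\alpha>p$, our *deterministic* bound is polynomial when $p<\frac14$, but only $2^{n^{o(1)}}$ for larger $p$. Moreover, we do not determine the complexity in the immediate vicinity of $k=pn$.

### 1.3 Other Related Works

The closest result is Aigner's [1]: with prefix-bounded errors, the cost of finding the exact minimum is exponential in $n$ with base $\frac1{1-p}$. Our lower bound shows that the cost remains exponential up to $k=\alpha n$ for every $\alpha<p$, although we do not determine the base. Borgstrom and Kosaraju [5] proved an exponential lower bound for checking whether a list is sorted. In contrast, searching with prefix-bounded lies takes $O(\log n)$ questions for every $p<\frac12$ [5, 17]. Ravikumar et al. [16] treated the exact minimum with a fixed number of lies. Pelc [15] surveys these models.

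For independent random faults, exact selection was settled by Feige et al. [7], and Huang et al. [11] extended the approximate problem of [13] to arbitrary ranks. Alon and Azar [2] studied the approximate maximum without faults, in a parallel model.

Several of our tools come from bin packing and discrepancy theory. Lemma 3 applies the grouping and iterated rounding method of Karmarkar and Karp [12]; related arguments appear in [4, 6]. Lemma 8 adapts the construction and the induction by which Newman and Nikolov [14] refuted Beck's conjecture (see also [8]). Their proof uses the parity of $\pm1$ colorings, and we use parts of unequal sizes to handle an arbitrary $p$. Concatenating the three permutations and taking geometrically scaled copies is an idea of Eisenbrand et al. [6], who used it to prove limits on rounding algorithms for bin packing. Here it becomes a schedule of comparisons, which must in addition cope with arbitrary answers.

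### 1.4 Paper Organization

Section 2 introduces weighted comparisons, and Section 3 contains the lower bounds. Section 4 reduces reaching the threshold to finding an element in the smaller half of a set, a task solved in Section 5. Sections 6 and 7 give the optimal algorithms above and below the threshold.

## 2 Preliminaries

We write $\ell(x,X)$ for the number of elements of $X$ that are smaller than $x$. Thus $x$ is small iff $\ell(x,S)<k$. Logarithms are binary, except for $\ln$.

We use two standard inequalities.

* *Hoeffding's inequality* [10]. Let $Z$ count the successes in $m$ independent trials, or the marked items in a sample of size $m$ drawn without replacement. Then $\Pr(Z\le\mathbb E[Z]-sm)\le e^{-2s^2m}$ for all $s\ge0$.
* *Harris's inequality* [9]. Let a random set $A$ contain each element independently. For events that are preserved by removing elements from $A$, the probability that all of them occur is at least the product of their probabilities.

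A *match of weight* $w\in\mathbb N$ compares two elements until one of them, the *winner*, has been reported as smaller $w$ more times than the other. The match is *wrong* if the larger element wins. Our algorithms perform comparisons only through matches.

**Lemma 1.** *Every match ends. Whenever a match ends, if $t$ is the total weight played so far, then the wrong matches have total weight at most $pt$, and at most $t/(1-2p)$ comparisons have been performed.*

*Proof.* During an endless match the fraction of wrong answers would tend to $\frac12>p$. A finished match of weight $w$ consists of $w+2c$ answers, for some $c\ge0$. Of these, $w+c$ are wrong if the match is wrong, and $c$ otherwise. Let $C$ be the sum of the values $c$, and let $t'$ be the weight of the wrong matches. Then $t'+C\le p(t+2C)$, that is, $t'+(1-2p)C\le pt$. Hence $t'\le pt$ and $t+2C\le t/(1-2p)$. ∎

A *claim* is an ordered pair $(x,y)$ of distinct elements. It is *true* if $x<y$, and a match *confirms* it if $x$ wins. We will test claims in batches of at most $N$, where $N=n^2$ unless stated otherwise.

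The *clock* is $\tau=N+t$, where $t$ is the total weight played so far. A procedure has *cost* $c$ if it multiplies the clock by at most $2^c$, regardless of when it is called. Costs add up, and by Lemma 1 an algorithm of total cost $c$ performs $O(N2^c)$ comparisons.

Suppose that at most $N$ claims $e$ are given masses $\lambda_e>0$ with $\sum_e\lambda_e\le1$. A *round with tolerance* $\delta\in(0,1]$ plays a match of weight $\lceil\lambda_e\tau/\delta\rceil$ for each $e$, where $\tau$ is the clock at the start of the round. A *uniform* round on a set $E$ of claims uses $\lambda_e=1/|E|$, and does nothing if $E$ is empty.

**Lemma 2.** *A round with tolerance $\delta$ has cost at most $\log\frac3\delta$, and its wrong matches have total mass at most $p+\delta$.*

*Proof.* After the round, the total weight is at most $t+N+\tau/\delta=\tau+\tau/\delta$, so the clock is at most $3\tau/\delta$. If the wrong matches have mass $\lambda$, then Lemma 1 gives $\lambda\tau/\delta\le p(\tau+\tau/\delta)$. Hence $\lambda\le p+\delta$. ∎

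In particular, a uniform round with tolerance $\frac12$ on a single claim cannot be wrong. We can therefore find the *exact minimum* of $m$ elements at cost $O(m)$.

## 3 Lower Bounds

Fix an order $\sigma$ and an execution with $T$ comparisons, all answered according to $\sigma$. Let $y_i$ be the larger element in the $i$-th comparison. We call $A\subseteq S$ *concealable* if, for every $j\le T$, at most $pj$ of the terms $y_1,\dots,y_j$ belong to $A$.

Let $\sigma_A$ be the order that places $A$ before $S\setminus A$ and agrees with $\sigma$ inside both sets. With respect to $\sigma_A$, the $i$-th answer can be wrong only if $y_i\in A$. So, if $A$ is concealable, the same execution is legal on input $\sigma_A$. On that input, every $x\notin A$ has $\ell(x,S)\ge|A|$.

**Lemma 3.** *Suppose that $U=\ln(nT)\ge1$. For every $x\in S$ there is a concealable set $A\subseteq S\setminus\{x\}$ with*
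$$|A|\ge p(n-1)-17\,U\log(2+n/U).$$

*Proof.* We maintain a vector $a\in[0,1]^S$ such that $\sum_{i\le j}a(y_i)\le pj$ for all $j$. Initially $a(x)=0$ and all other coordinates equal $p$. Coordinates equal to $0$ or $1$ are never changed.

Let $F$ be the set of fractional coordinates, and suppose that $m=|F|>12U$. First set to zero all coordinates below $1/n$, which decreases the sum of $a$ by at most $1$. Now
$$f(j)=\sum_{i\le j,\ y_i\in F}a(y_i)$$
is either zero or in $[1/n,T]$. Let $\eta=4U/m$, and let $b(j)$ be $f(j)$ rounded down to an integer power of $e^\eta$, with zero left unchanged. The function $b$ takes at most $U/\eta+3=m/4+3\le m/2$ values.

Consider the polytope of the vectors $a'\in[0,1]^F$ satisfying
$$\sum_{i\le j,\ y_i\in F}a'(y_i)\le b(j)\qquad\text{for all }j.$$
The left side is nondecreasing in $j$, so only the last constraint for each value of $b$ is needed. Hence every vertex has at most $m/2$ fractional coordinates. The polytope contains the restriction of $e^{-\eta}a$ to $F$. Replace $a$ on $F$ by a vertex of maximum sum. This preserves the invariant, since $b\le f$, and decreases the sum by at most $\eta m=4U$.

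Each such step at least halves the number of fractional coordinates and loses at most $5U$. After at most $\log(2+n/U)$ steps, at most $12U$ fractional coordinates remain, and we set them to zero. The result is the indicator vector of the required set. ∎

**Theorem 1.** *Consider a Las Vegas algorithm for $\text{FT-Min}(k)$ and an execution in which all answers are correct. The execution has at least $n-k$ comparisons. If $1\le k=(p-\varepsilon)n$ with $\varepsilon>0$, it has $2^{\Omega(\varepsilon n/\log(1/\varepsilon))}$ comparisons.*

*Proof.* Suppose that $x$ is returned after $T$ comparisons. Every concealable set avoiding $x$ must have at most $k-1$ elements. The set $S\setminus\{x,y_1,\dots,y_T\}$ is concealable, so $T\ge n-k$.

Now let $1\le k=(p-\varepsilon)n$. Then $n\ge3$ and $T>n/2$, so $U=\ln(nT)$ satisfies $1\le U\le3\ln T$. With $v=U/n$, Lemma 3 yields
$$\varepsilon\le17\,v\log(2+1/v).$$
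We show that $v=\Omega(\varepsilon/\log\frac1\varepsilon)$, which proves the theorem. This is clear if $v\ge1$. Otherwise the right side above is $O(\sqrt v)$, so $v=\Omega(\varepsilon^2)$ and $\log(2+1/v)=O(\log\frac1\varepsilon)$. Substituting this in the same inequality gives the bound. ∎

For algorithms that may fail, we need a *random* set to be concealable with reasonable probability.

**Theorem 2.** *For every constant $\alpha\in(0,p)$ there is $c>0$ such that the following holds. If $k\le\alpha n$ and $q\ge e^{-cn}$, then every algorithm that solves $\text{FT-Min}(k)$ with probability at least $1-q$ performs at least $c\,q^{-c}-1$ comparisons in expectation, even when all answers are correct.*

*Proof.* Let $\beta=(\alpha+p)/2$, and fix $\gamma>1$ with $\beta\gamma<p$. Let $\mu$ be the expected number of comparisons on input $\sigma$ with correct answers. Put each element in $A$ independently with probability $\beta$, and run the algorithm on $\sigma_A$. The adversary answers according to $\sigma$ whenever this is legal, and correctly otherwise.

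With probability at least $\frac12$, the coins are such that the execution on $\sigma$ with correct answers has $T\le2\mu$ comparisons. Fix such coins. They determine $y_1,\dots,y_T$ and the output $x$, independently of $A$.

For each integer $j\ge0$ with $\gamma^j\le T$, consider the event that at most $p\gamma^j$ of the terms $y_i$ with $i\le\gamma^{j+1}$ belong to $A$. By Markov's inequality it has probability at least $1-\beta\gamma/p>0$. If all these events occur, then $A$ is concealable. These events, and the event $x\notin A$, are preserved by removing elements from $A$. By Harris's inequality, they all occur with probability at least $c_1(1+\mu)^{-c_2}$, for constants $c_1,c_2>0$.

In that case the algorithm also returns $x$ on $\sigma_A$, and it fails unless $|A|<k$. By Hoeffding's inequality,
$$q\ge\tfrac12c_1(1+\mu)^{-c_2}-e^{-2(\beta-\alpha)^2n}.$$
For $c\le2(\beta-\alpha)^2$ the last term is at most $q$, so $1+\mu\ge(c_1/4q)^{1/c_2}$. ∎

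## 4 Reduction

A *pivot* of a nonempty set $X$ is an element $x\in X$ with $\ell(x,X)\le|X|/2$. Suppose that a pivot of any set of at most $m$ elements can be found deterministically at cost $\pi(m)$. We show that each pivot computation halves the distance to the threshold.

Given $X$ and $\delta\in(0,\frac12]$, start from an arbitrary $x\in X$ and repeat the following steps $\lceil\log\frac1\delta\rceil$ times.

* Play a uniform round with tolerance $\delta$ between $x$ and all other elements of $X$. Let $V$ be the set of elements that beat $x$.
* If $V\ne\emptyset$, find a pivot $x'$ of $V$ and replace $x$ by the exact minimum of $x$ and $x'$.

**Lemma 4.** *Let $m=|X|$. The final element $x$ satisfies $\ell(x,X)\le(p+2\delta)m$. The cost is $O\big(\log\frac1\delta\cdot(\log\frac1\delta+\pi(m))\big)$.*

*Proof.* Consider one iteration, and let $B=\{y\in X:y<x\}$. The wrong matches are those of the elements of $B\triangle V$, so $|B\triangle V|\le(p+\delta)m$ by Lemma 2. The element $z$ held at the end of the iteration satisfies
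$$\ell(z,X)\le|B\setminus V|+\frac{|V|}2=\frac{|B|+|B\triangle V|}2\le\frac{\ell(x,X)+(p+\delta)m}2 .$$
Thus, after $i$ iterations, $\ell(x,X)\le(p+\delta)m+2^{-i}m$. The cost follows from Lemma 2. ∎

## 5 Finding a Pivot with Subexponentially Many Comparisons

A round with many claims says nothing about any particular element, since the adversary can falsify all of its matches. We must therefore concentrate the comparisons on one element gradually. The following *filter* restores the quality of a set of claims after each step.

We write $\operatorname{adv}(E)$ for the number of true claims in $E$ minus the number of false ones.

**Lemma 5.** *For every constant $\beta\in(p,\frac12)$ there are $c>0$ and a deterministic procedure of cost $O(1)$ that, given a nonempty set $E$ of at most $N$ claims, either rejects it or returns a set $E'\subseteq E$, such that:*

1. *if $\operatorname{adv}(E)\ge0$, then $E$ is not rejected;*
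2. *for every $E$, if a set $E'$ is returned, then $|E'|\ge c|E|$ and at most $\beta|E'|$ of its claims are false.*

*Proof.* Let $\bar p=(p+\beta)/2$, and choose an integer $I\ge1$ with $2^{-I}\le\beta-\bar p$. Since $\bar p<1-\bar p$, we can choose an integer $J\ge1$ such that
$$\bar p^{\,J}<(1-2\bar p)\,c,\qquad\text{where }c=(\tfrac12-\bar p)(1-\bar p)^{J+I-1}.$$
Let $E_0=E$, and let $E_{i+1}$ consist of the claims confirmed in a uniform round on $E_i$ with tolerance $\bar p-p$. Return $E_{J+I}$ if it has at least $c|E|$ claims, and reject otherwise.

Let $a_i$ and $f_i$ count the true and the false claims of $E_i$. Lemma 2 gives $(a_i-a_{i+1})+f_{i+1}\le\bar p(a_i+f_i)$, that is,
$$\operatorname{adv}(E_{i+1})\ge(1-\bar p)a_i-\bar pf_i.\tag{1}$$
The right side is at least $(1-\bar p)\operatorname{adv}(E_i)$, and it is also at least $\bar p\operatorname{adv}(E_i)$.

If $\operatorname{adv}(E)\ge0$, then (1) gives $\operatorname{adv}(E_1)\ge(\frac12-\bar p)|E|$. By the first estimate, $|E_{J+I}|\ge\operatorname{adv}(E_{J+I})\ge c|E|$. This proves property 1.

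Now let $E$ be any set that is not rejected, and put $\varphi_i=f_i/|E_i|$. By the second estimate and $|E_J|\ge c|E|$,
$$\operatorname{adv}(E_J)\ge-\bar p^{\,J}|E|>-(1-2\bar p)|E_J|,$$
so $\varphi_J<1-\bar p$. The right side of (1) equals $(1-\bar p-\varphi_i)|E_i|$. Whenever $\varphi_i\le1-\bar p$, this is nonnegative, and $|E_{i+1}|\le|E_i|$ gives $1-2\varphi_{i+1}\ge1-\bar p-\varphi_i$. Equivalently,
$$\varphi_{i+1}\le\frac{\bar p+\varphi_i}2,$$
which is again at most $1-\bar p$. Applying this $I$ times, we get $\varphi_{J+I}\le\bar p+2^{-I}\le\beta$. ∎

**Lemma 6.** *For every constant $\beta\in(p,\frac12)$, given a set $X$ of $m\ge2$ elements, one can deterministically find $z\in X$ with $\ell(z,X)\le\beta m$ at cost $2^{O(\sqrt{\log m})}$.*

*Proof.* Let $c'=(1-2\beta)c$, with $c$ as in Lemma 5. Every set $E'$ returned by the filter on input $E$ has $\operatorname{adv}(E')\ge c'|E|$.

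Let $Y\subseteq X$ have $s\ge2$ elements, and let $h=\lceil\sqrt{\log s}\rceil$, so that $s\le2^{h^2}\le4^hs$. We first find $x\in Y$ and a nonempty set $L\subseteq Y\setminus\{x\}$ such that
$$|L|\ge s\,2^{-O(h)}\qquad\text{and}\qquad\ell(x,L)\le\beta|L|.\tag{2}$$

Exactly half of the $s(s-1)$ claims on $Y$ are true, so filtering them returns a set $F_0$. Put $Y_0=Y$. For $j=0,\dots,h-1$, the claims of $F_j$ will have their first coordinates in a set $Y_j$ of size at most $2^{h(h-j)}$. Split $Y_j$ into $2^h$ parts of size at most $2^{h(h-j-1)}$, and split $F_j$ into groups according to the part containing the first coordinate. Filter each nonempty group separately. Let $F_{j+1}$ be the output for the largest group that is not rejected, and let $Y_{j+1}$ be the corresponding part.

Some group $G$ has $|G|\ge\operatorname{adv}(G)\ge2^{-h}\operatorname{adv}(F_j)>0$, and this group is not rejected. Hence $F_{j+1}$ exists and $\operatorname{adv}(F_{j+1})\ge c'2^{-h}\operatorname{adv}(F_j)$. In the end $Y_h=\{x\}$ and $F_h=\{x\}\times L$, where
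$$|L|\ge (c')^{h+1}2^{-h^2}s(s-1)\ge(c')^{h+1}4^{-h}(s-1).$$
As $F_h$ is an output of the filter, (2) holds. The cost is $O(h2^h)$.

Start with $Y=X$, and repeatedly find such a pair $(x,L)$ and remove $L$ from $Y$, until only the last $x$ remains. By (2), this takes $2^{O(\sqrt{\log m})}$ repetitions. Let $z$ be the exact minimum of all the elements $x$. The sets $L$ are disjoint, so $\ell(z,X)\le\sum\beta|L|\le\beta m$. ∎

For $p<\frac14$, a multiplicative weights update (see [3]) does much better.

**Lemma 7.** *If $p<\frac14$, a pivot of a set $X$ of $m\ge2$ elements can be found deterministically at cost $O(\log m)$.*

*Proof.* Let $G$ consist of the $\lceil m/2\rceil$ smallest elements of $X$, all of which are pivots, and let $\gamma=(1-4p)/8$. We maintain a probability distribution $\mu$ on a set $Y\subseteq X$ such that $\mu(G)\ge\frac12$. Initially $\mu$ is uniform on $Y=X$.

While $|Y|\ge1/\gamma$, play a round with tolerance $\gamma$ that has one claim of mass $2\mu(x)\mu(y)$ for each unordered pair $\{x,y\}\subseteq Y$. Let $o(x,y)=1$ if $x$ wins and $o(x,y)=-1$ if $y$ wins. Define
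$$\mu'(x)=\mu(x)\Big(1+\sum_{y\ne x}\mu(y)\,o(x,y)\Big).$$
Since $o$ is antisymmetric, $\mu'$ is a probability distribution, and pairs inside $G$ contribute nothing to $\mu'(G)-\mu(G)$. With $a=\mu(G)\ge\frac12$, Lemma 2 gives
$$\mu'(G)\ge a+a(1-a)-(p+\gamma)\ge\tfrac34-p-\gamma=\tfrac12+\gamma .$$
Delete the $\lfloor\gamma|Y|\rfloor$ elements of least $\mu'$-mass, whose total mass is at most $\gamma$, and renormalize. The invariant is preserved.

After $O(\log m)$ rounds, $Y$ has constant size and still meets $G$. Its exact minimum is a pivot. ∎

We can thus take $\pi(m)=O(\log m)$ if $p<\frac14$, and $\pi(m)=2^{O(\sqrt{\log m})}$ otherwise.

**Theorem 3.** *Let $\alpha>p$ be a constant and $k\ge\alpha n$. Then $\text{FT-Min}(k)$ can be solved deterministically with $2^{n^{o(1)}}$ comparisons. It can also be solved with probability $1-q$ using $(1/q)^{o(1)}$ comparisons in the worst case, as $q\to0$. If $p<\frac14$, these bounds improve to $n^{O(1)}$ and $(\log\frac1q)^{O(1)}$.*

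*Proof.* We may assume that $\alpha<\frac12$. Let $\beta=(p+\alpha)/2$. Given $m$ elements, we can find one that has at most $\beta m$ smaller elements among them. With $N=m^2$, this takes $2^{m^{o(1)}}$ comparisons by Lemma 6, and $m^{O(1)}$ comparisons by Lemmas 4 and 7 if $p<\frac14$. Applying this to $S$ gives the deterministic bounds.

For the randomized bounds, apply it to a sample of $m=\lceil\ln(1/q)/(2(\alpha-\beta)^2)\rceil$ distinct elements, or to $S$ if $m\ge n$. By Hoeffding's inequality, the sample has more than $\beta m$ small elements with probability at least $1-q$. In that case the output is small. ∎

## 6 Solving FT-Min(k) Above the Threshold with Linearly Many Expected Comparisons

Like the expected-time algorithm of [13], our Las Vegas algorithm draws random candidates and tests them. In our model, every failed test multiplies the price of the following ones, so failures must be rare enough to offset this growth. Lemma 6 provides what is needed. Choosing the candidate from a sample of size $m$ multiplies the clock by $2^{o(m)}$, while the failure probability drops to $2^{-\Omega(m)}$.

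Let $k\ge\alpha n$, where we may assume that $p<\alpha<\frac12$, and let $\beta=(p+\alpha)/2$. Let $m\ge2$ be a constant to be fixed below. We assume that $n\ge m^2$ and $(\alpha-\beta)n\ge m$, since otherwise $n$ is bounded and we can return the exact minimum.

Start with $Y=S$ and an arbitrary $z\in S$. While $|Y|\ge(\alpha-\beta)n$, make the following *attempt*.

* Sample $m$ distinct elements of $Y$ uniformly at random, and apply Lemma 6 to them to obtain $x$.
* Filter the claims $\{x\}\times(Y\setminus\{x\})$ using Lemma 5. If a set $\{x\}\times L$ is returned, the attempt *succeeds*: remove $L$ from $Y$, and replace $z$ by the exact minimum of $z$ and $x$.

Finally, return $z$.

**Theorem 4.** *For every $p\in(0,\frac12)$, every constant $\alpha>p$ and every $k\ge\alpha n$, there is a Las Vegas algorithm for $\text{FT-Min}(k)$ with $O(n)$ expected comparisons.*

*Proof.* By property 2 of Lemma 5, every removed set $L$ has at most $\beta|L|$ elements smaller than the final $z$, whatever the coins. Therefore $\ell(z,S)\le\beta n+|Y|<\alpha n\le k$.

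No round has more than $n$ claims, so we can take $N=n$. Each success removes a constant fraction of $Y$. Hence the algorithm stops after at most $K=O(1)$ successes.

If the sample contains more than $\beta m$ of the $\lceil|Y|/2\rceil$ smallest elements of $Y$, then $x$ is one of them. In that case at least half of the filtered claims are true, and the attempt succeeds. So, conditionally on the past, an attempt fails with probability at most $\xi=e^{-2(1/2-\beta)^2m}$. It multiplies the clock by at most some $\Gamma=2^{o(m)}$ that does not depend on $n$. Fix $m$ so that $\Gamma\xi\le\frac12$.

Conditionally on the past, the expected factor by which the clock grows until the next success is at most $\sum_{j\ge1}\xi^{j-1}\Gamma^j\le2\Gamma$. The expected final clock is thus at most $n(2\Gamma)^K=O(n)$, and Lemma 1 completes the proof. ∎

By the bound $n-k$ of Theorem 1, this is optimal whenever $k/n$ is bounded away from $1$.

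## 7 Solving FT-Min(k) Below the Threshold with an Almost-Optimal Exponent

Let $g(n)=\log n\cdot(\log n+\pi(n))$. Lemma 4 with $\delta=\frac1{2n}$ gives a procedure, which we call *Quantile*. For every nonempty $X\subseteq S$, it returns $x\in X$ with
$$\ell(x,X)\le p|X|+1$$
at cost $O(g(n))$.

To go further, we use the fact that the adversary must respect the error bound after *every* match. Suppose that $x$ beats all the elements of a block of size $s$, one after the other. The adversary can hide about $ps$ smaller elements by spreading them evenly along the sequence. We will go through the block in three orders, chosen so that no set is evenly spread in all three. The adversary then gives up $\Omega(\log s)$ hidden elements, while our cost increases by only a constant.

For a set $B$, write $\chi_B(Y)=|Y\cap B|-p|Y|$. Let $\kappa=\frac12\min\{p,1-2p\}$.

**Lemma 8.** *Let $d\ge0$ be an integer. Every set $X$ with $|X|\ge6\cdot4^d$ has three orderings with the following property. For every set $B$, there are (possibly empty) prefixes $P_1,P_2,P_3$ of the respective orderings such that*
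$$\chi_B(P_1)+\chi_B(P_2)+\chi_B(P_3)\ge\frac{\kappa d}2+\chi_B(X).$$

*Proof.* Call an integer $s$ *uneven* if $ps$ has distance at least $\kappa$ from every integer. If $|Y|$ is uneven, then $|\chi_B(Y)|\ge\kappa$ for every $B$. Both $p$ and $2p$ have distance at least $2\kappa$ from every integer. Hence, among any three consecutive integers, at most one is not uneven.

For $d=0$, the orderings are arbitrary. For $d\ge1$, let $s=|X|\ge24$. Among the three integers $\lfloor s/3\rfloor-1,\lfloor s/3\rfloor,\lfloor s/3\rfloor+1$, choose an uneven $s_1$. Among the same integers, choose $s_2$ so that both $s_2$ and $s_3=s-s_1-s_2$ are uneven. This is possible because at most two choices are excluded. Each $s_i$ is at least $s/3-2\ge s/4$.

Split $X$ into parts $X_1,X_2,X_3$ of these sizes, and order them recursively with parameter $d-1$. The $r$-th ordering of $X$ lists $X_r,X_{r+1},X_{r+2}$, with indices modulo $3$, each part in its own $r$-th ordering.

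Fix $B$, write $\chi=\chi_B$ and $\Delta=\chi(X)$, and let $M(X)$ be the largest possible value of the left side in the statement. Taking three empty prefixes, or one full and two empty ones, shows that
$$M(X)\ge\max\{\Delta,0\}.\tag{3}$$
We prove by induction on $d$ that
$$M(X)\ge\kappa d+\min\{\Delta,2\Delta\}.\tag{4}$$
For $d=0$, this follows from (3). For $d\ge1$, pick an index $i$ and let $a=\chi(X_{i-1})$, $b=\chi(X_i)$ and $c=\chi(X_{i+1})$. In the three orderings, $X_i$ is preceded by nothing, by $X_{i-1}$, and by both other parts. Ending all three prefixes inside $X_i$ gives
$$M(X)\ge2a+c+M(X_i)\ge\kappa(d-1)+2a+c+\min\{b,2b\}.$$
The three values $\chi(X_j)$ have absolute value at least $\kappa$, and two of them have the same sign.

* If two are positive, choose $i$ so that $a,b>0$. Then $2a+c+\min\{b,2b\}=\Delta+a\ge\Delta+\kappa$.
* If two are negative, choose $i$ so that $b,c<0$. Then $2a+c+\min\{b,2b\}=2\Delta-c\ge2\Delta+\kappa$.

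This proves (4). The average of (3) and (4) is the statement. ∎

Our algorithm has two positive integer parameters $u$ and $d$, with $\lfloor(n-1)/u\rfloor\ge6\cdot4^d$.

1. Let $x=\textit{Quantile}(S)$, and let $W$ be the value of the clock afterwards.
2. Split $S'=S\setminus\{x\}$ into $u$ blocks of size at least $6\cdot4^d$, each with the orderings of Lemma 8. Perform $3u$ consecutive *sweeps*. For $i\le u$ and $r\le3$, sweep $j=3(i-1)+r$ plays a match of weight $2^jW$ between $x$ and each element of block $i$, following the $r$-th ordering of the block.
3. For $r=1,2,3$, let $V_r$ be the set of elements that beat $x$ in the $r$-th sweep of their block. If $V_r\neq\emptyset$, let $x_r=\textit{Quantile}(V_r)$.
4. Return the exact minimum $z$ of $x$ and the elements $x_r$.

Step 2 plays a total weight of at most $n2^{3u+1}W$, so the whole algorithm has cost $O(u+g(n))$.

For a prefix $P$ of sweep $j$, let $h_j(P)$ be the number of wrong matches in $P$ minus $p|P|$. Let $H_j$ be this quantity for the entire sweep. The next lemma shows that, because the weights double, the adversary gains nothing by saving errors for later sweeps.

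**Lemma 9.** *For every $\theta\in[0,1]$ and every choice of a prefix $P_j$ of each sweep $j$,*
$$\sum_{j=1}^{3u}H_j+\theta\sum_{j=1}^{3u}h_j(P_j)\le1 .$$

*Proof.* Call *slack* the difference between $p$ times the total weight played and the weight of the wrong matches. By Lemma 1, it is nonnegative after every match. For $j=1,\dots,3u+1$, let $2^jWs_j$ be the slack after $j-1$ sweeps. Then
$$s_j\ge0,\qquad s_1\le\tfrac12,\qquad h_j(P_j)\le s_j,\qquad H_j=s_j-2s_{j+1}.$$
Hence $\theta h_j(P_j)\le s_j$, and the left side of the statement is at most
$$\sum_{j=1}^{3u}(2s_j-2s_{j+1})=2s_1-2s_{3u+1}\le1 .\qquad∎$$

**Lemma 10.** *Let $\theta=1-2p$ and $K=24/(p\theta\kappa)$. If $D\ge1$ and $du\ge KD$, then $\ell(z,S)<pn-D$.*

*Proof.* Suppose that $\ell(z,S)\ge pn-D$. Let $B=\{y\in S:y<x\}$ and $\chi=\chi_B$. Since $z\le x$, we have $|B|\ge pn-D$, and so $\chi(S')\ge-D$. Since $|B|\le pn+1$, at most $D+1$ elements of $B$ are not smaller than $z$.

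Let $R=\sum_r|V_r\cap B|$ and $F=\sum_r|V_r\setminus B|$. These count the matches of step 2 that $x$ lost rightly and wrongly, respectively. Step 3 ensures that
$$|V_r\cap B|\le\ell(z,V_r)+D+1\le p|V_r|+D+2 .$$
Summing over $r$ gives $(1-p)R-pF\le3D+6\le9D$. As $1+\theta=2(1-p)\le(1-p)/p$, we obtain
$$(1+\theta)R-F\le 9D/p.\tag{5}$$

In the $r$-th sweep of its block, the match of an element $y$ is wrong iff $y\in B\triangle V_r$. Therefore
$$\sum_jH_j=3\chi(S')-R+F .$$
Choose the prefixes $P_j$ by applying Lemma 8 to $B$ in each block. Then
$$\sum_jh_j(P_j)\ge\sum_j\chi(P_j)-R\ge\frac{\kappa du}2+\chi(S')-R .$$
Lemma 9 and (5) now yield
$$1\ge\frac{\theta\kappa du}2+(3+\theta)\chi(S')-\big((1+\theta)R-F\big)\ge\frac{12D}p-4D-\frac{9D}p>2D,$$
a contradiction. ∎

It remains to choose the parameters.

**Theorem 5.** *For every $p\in(0,\frac12)$, $\text{FT-Min}(k)$ can be solved deterministically with $2^{O(g(n))}$ comparisons if $k\ge pn$, and with*
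$$2^{O(\varepsilon n/\log(1/\varepsilon)+g(n))}$$
*comparisons if $1\le k=(p-\varepsilon)n$ and $\varepsilon>0$. Here $g(n)=O(\log^2n)$ if $p<\frac14$, and $g(n)=2^{O(\sqrt{\log n})}$ otherwise.*

*Proof.* Let $D=\max\{1,pn-k\}$ and $\Lambda=\log(n/D)\ge1$. It suffices to solve the problem at cost $O(D/\Lambda+g(n))$.

Let $K$ be as in Lemma 10. If $\Lambda<\max\{4K,14\}$, then $D/\Lambda=\Omega(n)$, and we can afford to compute the exact minimum of $S$. Otherwise, set
$$u=\lceil4KD/\Lambda\rceil,\qquad d=\lceil\Lambda/4\rceil .$$
Then $du\ge KD$. Moreover $u\le2D$, so
$$\Big\lfloor\frac{n-1}u\Big\rfloor\ge\frac n{4D}=\frac{2^\Lambda}4\ge24\cdot2^{\Lambda/2}\ge6\cdot4^d,$$
and the parameters are admissible. By Lemma 10, the algorithm returns $z$ with $\ell(z,S)<pn-D\le k$. Its cost is $O(u+g(n))=O(D/\Lambda+g(n))$. ∎

Together with Theorem 1, this shows that the deterministic and the Las Vegas complexity of $\text{FT-Min}((p-\varepsilon)n)$ are both $2^{\Theta(\varepsilon n/\log(1/\varepsilon))}$ whenever $\varepsilon n\ge g(n)\log n$.
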